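# A short proof of posterior consistency for Dirichlet priors under right censoring

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the theorem of Ghosh, Ramamoorthi and Srikanth that a Dirichlet process prior for the lifetime distribution has a weakly consistent posterior under independent right censoring. We assume only that neither the true distribution nor the base measure has mass beyond the right end point of the censoring distribution. The key observation is that a draw from the posterior nearly solves Efron's self-consistency equation. The proof uses conjugacy, the Glivenko–Cantelli theorem and a Gronwall iteration.

*Keywords:* Posterior consistency; Censored data; Dirichlet prior; Self-consistency

## 1. Introduction

The use of Dirichlet priors with right censored data goes back to Susarla and Van Ryzin (1976), who found the Bayes estimate, and to Blum and Susarla (1977), who identified the posterior as a mixture of Dirichlet processes. Susarla and Van Ryzin (1978) proved consistency of the estimate for continuous distributions. Weak consistency of the whole posterior, under conditions on supports and common discontinuities, is the main result (Theorem 4) of Ghosh, Ramamoorthi and Srikanth (1999), referred to below as GRS. This note gives a simpler proof of that result.

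Lifetimes $X_1,X_2,\ldots$ are i.i.d. $F_0$, and censoring times $Y_1,Y_2,\ldots$ are i.i.d. $G_0$ and independent of the lifetimes. All take values in $\mathbb R^+=[0,\infty)$. The data are $Z_i=X_i\wedge Y_i$ and $\Delta_i=I(X_i\leqslant Y_i)$ for $i\leqslant n$. The unknown lifetime distribution $F$ is given a Dirichlet prior $D_\alpha$.

The proofs known to us begin by computing the posterior. GRS write it as a Polya tree and express two posterior moments of $1-F(t)$ as products. They find the limits of these products from the strong law for the Kaplan–Meier estimate (Stute and Wang, 1993), and finish with a tightness argument. A second route, which covers many other priors, computes the Lévy measure of the posterior cumulative hazard, controls its mean and variance, and returns to $F$ through the product integral. See Kim and Lee (2001), Ghosal and van der Vaart (2017, Chapter 13) and Bladt and González Cázares (2025).

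Our argument needs none of these steps. Section 2 lists the few standard facts that it uses. In Section 3 we fill in the censored lifetimes. Given the completed sample, $F$ is close to its empirical distribution. Given $F$, the mean of that empirical distribution is the right-hand side of the self-consistency equation of Efron (1967). So $F$ nearly solves this equation, and a Gronwall iteration shows that it must then be near $F_0$. This gives consistency whenever $\alpha$ and $F_0$ have no mass beyond the right end point of $G_0$.

The ingredients have earlier sources. Filling in the lifetimes underlies the mixture of Blum and Susarla (1977), and the two conditional distributions just mentioned are the two steps of the sampler of Doss (1994). Tsai (1986) related Dirichlet Bayes estimates to self-consistency. Deriving consistency of an estimator from the limiting self-consistency equation is the method of Tsai and Crowley (1985), Chang and Yang (1987) and Gu and Zhang (1993), and identity (4) below is of the type used in that work. What we have not seen before is the application of this method to a draw from the posterior, which Proposition 1 makes possible.

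The last section indicates where the argument stops for interval censored data.

## 2. Preliminaries

Let $\mathscr F$ be the set of distribution functions on $\mathbb R^+$, and write $\bar F=1-F$. For a finite nonzero measure $\beta$ on $\mathbb R^+$, let $D_\beta$ be the Dirichlet process with base measure $\beta$. We need two of its properties (Ferguson, 1973).

- **(D1)** Under $D_\beta$, $\bar F(t)$ is $\mathrm{Beta}(\beta(t,\infty),\beta[0,t])$, degenerate if a parameter is zero. Its mean is $\beta(t,\infty)/\beta(\mathbb R^+)$ and its variance is at most $1/(4\beta(\mathbb R^+))$.
- **(D2)** If $F\sim D_\beta$ and, given $F$, the variables $V_1,\ldots,V_k$ are i.i.d. $F$, then $F$ given $V_1,\ldots,V_k$ has distribution $D_{\beta+\sum\delta_{V_j}}$.

The symbols $P$ and $E$ refer to the true distribution of the $X$'s and $Y$'s. Put

$$
\eta_n=\sum_{d=0,1}\ \sup_J\left|\frac1n\#\{i\leqslant n: Z_i\in J,\ \Delta_i=d\}-P(Z_1\in J,\ \Delta_1=d)\right|,
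$$

where $J$ ranges over the half-lines $(s,\infty)$ and $[s,\infty)$. By the Glivenko–Cantelli theorem, $\eta_n\to0$ almost surely. If $w(z,d)$ takes values in $[0,1]$ and is nondecreasing in $z$ for each $d$, then

$$
\left|\frac1n\sum_{i=1}^n w(Z_i,\Delta_i)-Ew(Z_1,\Delta_1)\right|\leqslant\eta_n. \tag{1}
$$

Indeed, $w=\int_0^1I(w>u)\,\mathrm du$, and each set $\{z:w(z,d)>u\}$ is a half-line or empty.

Finally, every weak neighborhood of $F_0$ contains a set of the form

$$
\{F:|F(t_j)-F_0(t_j)|<\varepsilon,\ j=1,\ldots,k\}.
$$

To see this, approximate each bounded continuous test function by a step function on an interval carrying nearly all the mass of $F_0$.

## 3. Right censored data

Let the prior be $D_\alpha$, and put $c=\alpha(\mathbb R^+)$. Write $K(t)=P(Y_1\geqslant t)$, and let $\tau\leqslant\infty$ be the right end point of the support of $G_0$.

Consistency at a given $F_0$ refers to a given version of the posterior, and we use the version of GRS. The uncensored observations turn $\alpha$ into $\beta_n=\alpha+\sum_{\Delta_i=1}\delta_{Z_i}$, and Bayes' formula for the events $X_i>Z_i$ then gives

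$$
\Pi_n(\mathrm dF)=\frac1{C_n}\prod_{i:\Delta_i=0}\bar F(Z_i)\;D_{\beta_n}(\mathrm dF), \tag{2}
$$

where $C_n$ is the normalizing constant.

A convention is needed when $C_n=0$. By (D1), this happens only if the largest observation $z$ is a censoring time and $\alpha(z,\infty)=0$. We then take the distribution of $F$ on $[0,z]$ from (2), after recording one observation censored at $z$ as a death beyond $z$. This agrees with the Polya tree of GRS, since the change affects only the parameters of proper subsets of $(z,\infty)$. The remaining mass $\bar F(z)$, whose position that tree leaves undefined, may be spread over $(z,\infty)$ in any way. We ask only that, if $\alpha$ and $F_0$ have no mass beyond $\tau$, none be put there. This is possible because then $z=Y_i<X_i\leqslant\tau$ for some $i$.

For $F\in\mathscr F$ and $t\geqslant0$ define, with $0/0=0$,

$$
w_{F,t}(z,1)=I(z>t),\qquad
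w_{F,t}(z,0)=\begin{cases}\bar F(t)/\bar F(z),& z<t,\\ 1,& z\geqslant t.\end{cases}
$$

This is the probability under $F$ that a lifetime exceeds $t$, given the observation $(z,d)$. It lies in $[0,1]$ and is nondecreasing in $z$. Put

$$
\Psi_n(F,t)=\frac1n\sum_{i=1}^n w_{F,t}(Z_i,\Delta_i).
$$

Efron's self-consistency equation is $\bar F(t)=\Psi_n(F,t)$. The first proposition says that a draw from the posterior nearly satisfies it.

**Proposition 1.** *For every sample and every $t\geqslant0$,*

$$
\int|\bar F(t)-\Psi_n(F,t)|\,\Pi_n(\mathrm dF)\leqslant\frac cn+\frac1{2\sqrt n}.
$$

**Proof.** Hold the data fixed, and suppose first that $C_n>0$. Draw $F$ from $D_{\beta_n}$. For the censored indices draw $X_i^*$ independently from $F$, and for the others set $X_i^*=Z_i$. Now condition on the event that $X_i^*>Z_i$ for every censored $i$. Write $E^*$ for the resulting expectation, and let $T=n^{-1}\#\{i:X_i^*>t\}$.

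Given $F$, the conditioning event has probability $\prod_{\Delta_i=0}\bar F(Z_i)$. Hence $F$ now has distribution $\Pi_n$. Moreover, given $F$, a censored $X_i^*$ has distribution $F$ conditioned on $(Z_i,\infty)$, so that

$$
E^*(T\mid F)=\Psi_n(F,t).
$$

The conditioning event involves only the $X_i^*$. By (D2), therefore, $F$ given $X_1^*,\ldots,X_n^*$ has distribution $D_{\alpha+\sum_{i=1}^n\delta_{X_i^*}}$. By (D1), the conditional mean of $\bar F(t)$ is $(\alpha(t,\infty)+nT)/(c+n)$, which is within $c/n$ of $T$, and its conditional standard deviation is at most $1/(2\sqrt n)$. Jensen's inequality now gives

$$
E^*|\bar F(t)-E^*(T\mid F)|\leqslant E^*|\bar F(t)-T|\leqslant\frac cn+\frac1{2\sqrt n}.
$$

Suppose next that $C_n=0$, with $z$ as in the convention. For $t\leqslant z$, the altered observation has $w_{F,t}=1$ both before and after the alteration, so the first case applies. For $t>z$, the integrand is $\bar F(t)/\bar F(z)\leqslant1$ times its value at $z$, because no observation exceeds $z$. □

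The second proposition compares a near solution with $F_0$. It does not involve the prior.

**Proposition 2.** *For every $F\in\mathscr F$ and every $t\geqslant0$,*

$$
K(t)\,|F(t)-F_0(t)|\leqslant|\bar F(t)-\Psi_n(F,t)|+\eta_n+\int_{[0,t)}|F-F_0|\,\mathrm dG_0. \tag{3}
$$

**Proof.** If $Y_1\geqslant t$, then $w_{F,t}(Z_1,\Delta_1)=I(X_1>t)$. If $Y_1=y<t$, it equals $I(X_1>y)\bar F(t)/\bar F(y)$. By independence,

$$
Ew_{F,t}(Z_1,\Delta_1)=K(t)\bar F_0(t)+\int_{[0,t)}\bar F_0(y)\frac{\bar F(t)}{\bar F(y)}\,\mathrm dG_0(y).
$$

With $\bar F$ in place of $\bar F_0$, the right-hand side is just $\bar F(t)$. Subtracting,

$$
\bar F(t)-Ew_{F,t}(Z_1,\Delta_1)=K(t)(\bar F-\bar F_0)(t)+\int_{[0,t)}(\bar F-\bar F_0)(y)\frac{\bar F(t)}{\bar F(y)}\,\mathrm dG_0(y). \tag{4}
$$

The ratio in the integral lies in $[0,1]$, and by (1) the expectation on the left is within $\eta_n$ of $\Psi_n(F,t)$. This proves (3). □

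We now combine the two propositions. Let

$$
m_n(t)=\int|F(t)-F_0(t)|\,\Pi_n(\mathrm dF),\qquad \varepsilon_n=\eta_n+\frac cn+\frac1{2\sqrt n}.
$$

**Theorem 1.** *For any $\alpha$, $F_0$ and $G_0$, and any $t$ with $K(t)>0$,*

$$
m_n(t)\leqslant\frac{e^{1/K(t)}}{K(t)}\,\varepsilon_n.
$$

**Proof.** Put $a=1/K(t)$. Integrate (3) with respect to $\Pi_n$ and use Proposition 1. Since $K$ is nonincreasing, this gives

$$
m_n(s)\leqslant a\varepsilon_n+a\int_{[0,s)}m_n\,\mathrm dG_0\qquad\text{for all }s\leqslant t.
$$

Iterate this inequality $k$ times, as in Gronwall's lemma. The $j$-fold integral of $1$ is $P(Y_j<\cdots<Y_1<t)$, which is at most $1/j!$ by symmetry. Since $m_n\leqslant1$,

$$
m_n(t)\leqslant a\varepsilon_n\sum_{j=0}^{k-1}\frac{a^j}{j!}+\frac{a^k}{k!}.
$$

Let $k\to\infty$. □

**Theorem 2.** *Suppose that neither $\alpha$ nor $F_0$ has mass on $(\tau,\infty)$. Then, with probability one, $\Pi_n(U)\to1$ for every weak neighborhood $U$ of $F_0$, and the Bayes estimate $\int F(t)\,\Pi_n(\mathrm dF)$ converges to $F_0(t)$ for every $t$.*

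**Proof.** Fix a sample sequence along which $\eta_n\to0$ and all $X_i\leqslant\tau$. Almost every sequence has these properties. If $t<\tau$, then $K(t)>0$, and $m_n(t)\to0$ by Theorem 1. If $t\geqslant\tau$, then $m_n(t)=0$: we have $F_0(t)=1$, and $F(t)=1$ almost surely under $\Pi_n$, because neither $\beta_n$ nor the convention puts mass beyond $\tau$.

Thus $m_n(t)\to0$ for every $t$, which gives the convergence of the Bayes estimate. Given $U$, choose $t_1,\ldots,t_k$ and $\varepsilon$ as in Section 2. By Markov's inequality,

$$
\Pi_n(U^c)\leqslant\frac1\varepsilon\sum_{j=1}^k m_n(t_j)\to0.\qquad\square
$$

**Remark 1.** Theorem 2 contains Theorem 4 of GRS. They take the prior $D_\alpha\times\delta_{G_0}$ for the pair of distributions, so that the marginal posterior of $F$ is $\Pi_n$. They assume $F_0\in\mathscr F_0$ and $D_\alpha(\mathscr F_0)=1$, where $\mathscr F_0$ consists of those $F$ that share no discontinuity with $G_0$ and whose support lies in that of $G_0$. If $\tau=\infty$, the hypothesis of Theorem 2 is empty. Otherwise every $F\in\mathscr F_0$ has $\bar F(\tau)=0$. Hence $\bar F_0(\tau)=0$ and $\alpha(\tau,\infty)=c\int\bar F(\tau)\,D_\alpha(\mathrm dF)=0$, as required. The condition on discontinuities is not needed.

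**Remark 2.** Since $\sqrt n\,\eta_n$ is bounded in probability, Theorem 1 also shows that the posterior of $F(t)$ contracts at rate $n^{-1/2}$ wherever $K(t)>0$. The bound involves $\alpha$ only through $c$. Theorem 2 therefore remains true when the base measure changes with $n$, provided it has no mass beyond $\tau$ and its total mass is $o(n)$.

## 4. Interval censored data

Suppose now that the $i$th lifetime is known only to lie in an interval $A_i$ with $\alpha(A_i)>0$. The posterior is then proportional to $\prod_iF(A_i)\,D_\alpha(\mathrm dF)$. The proof of Proposition 1 goes through on conditioning on $X_i^*\in A_i$ for all $i$, with

$$
\Psi_n(F,t)=\frac1n\sum_{i=1}^n\frac{F(A_i\cap(t,\infty))}{F(A_i)}.
$$

So a draw from the posterior nearly solves the self-consistency equation of Turnbull (1976). It is Proposition 2 that depends on right censoring, as the following example shows.

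**Example 1.** Let $X$ and $Y$ be independent and uniform on $(1,2)$, and suppose we observe which of $[0,Y]$ and $(Y,\infty)$ contains $X$. The distribution of the data determines $F_0$. Let $F$ give mass $\frac12$ to each of the points $1$ and $2$. Conditioned on the observed interval, $F$ becomes $\delta_1$ or $\delta_2$, each with probability $\frac12$. Thus $F$ solves the limiting self-consistency equation, although $F\neq F_0$.

The example does not show that the posterior is inconsistent. It shows that for such data the limiting equation alone cannot single out $F_0$.
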